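# The Exact Memory–Efficiency Region of Online Generalized Method of Moments for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient online implementations of the generalized method of moments (GMM) store a $q\times q$ weighting matrix, where $q$ is the number of moments. We determine how much memory efficiency requires. The number $p$ of parameters is fixed, $q\to\infty$, and the sample size satisfies $q^{1+\gamma}\le n=e^{o(q)}$ for some $\gamma>0$. The moments are smooth, short-range dependent and uniformly identifying, and their long-run covariance matrix has condition number at most $\kappa$. Let
$$e_\kappa(r)=\frac{4^r-1}{4^r-1+\kappa}.$$
Consider the efficiencies, relative to optimally weighted GMM, that a one-pass estimator with $Rq$ bits can guarantee for the $p$ coefficients at every fixed strength of dependence and identification. Up to its boundary, this set is the convex hull of the vectors dominated by $(e_\kappa(r_1),\ldots,e_\kappa(r_p))$ with $r_1+\cdots+r_p\le R$.

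The lower bound covers every one-pass procedure. The matching estimator handles nonlinear moments, needs no initial value and never forms the weighting matrix. In particular, full efficiency can be guaranteed if and only if the number of bits per moment diverges, however slowly.

## 1 Introduction

The GMM of Hansen (1982) combines $q$ moment conditions by weighting them with the inverse of their long-run covariance matrix. Leung, Shen, Chan and Shao (2025) showed that this can be done online for time series. Their estimator, OGMM, replaces past data by linearized summaries and retains the offline asymptotic variance when $q$ is fixed. They point out that the $q\times q$ matrix dominates its storage, and they leave cheaper variants for future work.

This raises the question behind online estimation in general: what is the best precision that a given memory can buy? An answer must cover procedures that look nothing like OGMM. An algorithm might store coarse weights, buffer recent moments and decode them later, or change its use of memory along the stream.

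We answer the question exactly, in a minimax sense, for fixed $p$, growing $q$ and $q^{1+\gamma}\le n=e^{o(q)}$. The models are those of Assumptions 1–4 below. Our contributions are as follows.

(a) We find the joint region of efficiencies for all $p$ coefficients (Theorem 3). For one coefficient and $Rq$ bits, the minimax variance is the optimal GMM variance multiplied by
$$1+\frac{\kappa}{4^R-1}.$$
For all $p$ coefficients, a common efficiency $\eta$ close enough to one costs $(pq/2)\log_2\{1+\kappa\eta/(1-\eta)\}$ bits to first order.

(b) We construct an estimator that attains the region (Theorems 1 and 3). It learns the optimal linear combinations of the moments a few coordinates at a time, and stores them in quantized form. All remaining storage, including that needed to learn the weights, is $o(q)$ bits.

(c) We prove the converse for arbitrary randomized and time-varying update rules (Theorem 2). The least favorable model has linear moments and finite-range dependence. The proof shows that, at a suitable time scale, a memory of order $q$ carries almost no information about most directions of the recent moments. What matters is then only what it has stored about the optimal weights.

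(d) We show that an even division of memory among the coefficients is not always optimal. If $\kappa>2$ and memory is scarce, it is best to give nearly all of it to one coefficient at a time.

Section 2 reviews related work. Section 3 defines the memory constraint and the estimator, and Section 4 states the results. Section 5 discusses their scope. The Supplement contains all proofs.

## 2 Literature review

Online estimating equations were developed by Luo and Song (2020), among others. For over-identified models, Chen et al. (2023) proposed a stochastic approximation method, SGMM, and Nguyen (2026) established its nonlinear theory. Chen et al. (2026) gave a mini-batch method for nonlinear models whose efficient refinement uses an estimated optimal weighting matrix. The theory in these papers, as in Leung et al. (2025), holds $q$ fixed and gives no lower bound on memory. Table 1 compares the one-pass methods.

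**Table 1.** One-pass GMM estimators with fixed $p$.

| Method | Data | Number of moments | Storage | Memory lower bound |
|---|---|---|---|---|
| Chen et al. (2023) | independent | fixed | order $q^2$ real numbers | none |
| Nguyen (2026) | finite-range dependent | fixed | order $q^2$ real numbers | none |
| Leung et al. (2025) | short-range dependent | fixed | order $q^2$ real numbers | none |
| This paper | short-range dependent | growing | $Rq$ bits | matching constant |

Inference with limited memory is surveyed by Berg, Ordentlich and Shayevitz (2023). Lower bounds are known for sparse regression (Steinhardt and Duchi, 2015), parity learning (Raz, 2016) and high-accuracy regression (Sharan, Sidford and Valiant, 2019). They are also known for one-pass nonparametric estimation (Quan and Lin, 2022) and mean estimation (Wu, Wang and Deng, 2026). These results concern orders of magnitude. Efficiency concerns the constant in the asymptotic variance, so it calls for a different argument.

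We use several existing ideas.

- Barnes, Han and Özgür (2020) bound the Fisher information in a quantized message and apply the van Trees inequality.
- Conditional independence of inputs given a transcript is a standard tool in communication complexity (Bar-Yossef et al., 2004).
- Braverman, Garg and Woodruff (2020) proved that a running sum needs logarithmic memory. Our choice of time scale is in the spirit of that result.
- Our quantizer is a random gain–shape code (Shannon, 1959; Sakrison, 1968), rescaled to be unbiased as in Vargaftik et al. (2021).
- Trading recomputation for space goes back to Savitch (1970).
- The last stage of our estimator uses the lagged linearization of Leung et al. (2025).

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm. For a scalar function $f$ on $\Theta$, let $\|f\|_\Theta=\sup_{\theta\in\Theta}(|f|+\|\nabla f\|+\|\nabla^2f\|)$. The letter $c$ denotes constants that do not depend on $q$, $n$ or the law of the data within a given class.

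## 3 Methodology

### 3.1 Memory and efficiency

Let $x_1,\ldots,x_n$ be stationary, and let $g(\theta,x)\in\mathbb R^q$ be a known moment function on a fixed compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. Write $m(\theta)=\mathbb E\,g(\theta,x_t)$ and $V(\theta)=\nabla m(\theta)$. The true value $\theta^*$ solves $m(\theta^*)=0$. Let $V=V(\theta^*)$, and let $\Sigma$ be the long-run covariance matrix of $g(\theta^*,x_t)$. The optimal GMM variance and the optimal weights are
$$\Omega=(V^\top\Sigma^{-1}V)^{-1},\qquad A=(a_1,\ldots,a_p)=\Sigma^{-1}V\Omega .$$
Thus $A^\top V=I_p$ and $A^\top\Sigma A=\Omega$.

A *$B$-bit estimator* has a state $S_t$ with at most $2^B$ values, a fixed initial state, and the form
$$S_t=F_t(S_{t-1},x_t,\zeta),\qquad \hat\theta=F(S_n,\zeta).$$
The maps are arbitrary measurable functions, and $\zeta$ is a random element independent of the data. Observations that are held back to form a batch count toward $B$.

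Consider a class of models indexed by $q$, with sample size $n=n_q$. We define the *efficiency* $\eta_j$ of a sequence of estimators for the $j$th coefficient by
$$\frac1{\eta_j}=\sup_{b>0}\ \limsup_{q\to\infty}\ \sup_{\text{class}}\ \mathbb E\min\left\{\frac{n(\hat\theta_j-\theta_j^*)^2}{\Omega_{jj}},\,b\right\}.\tag{3.1}$$
For a uniformly asymptotically normal estimator, this is the usual worst-case ratio of variances.

### 3.2 Quantized online estimation

The obstacle is that $A$ solves a $q$-dimensional linear system, while the budget does not allow even one accurate $q$-vector. We compute $A$ in pieces and use fresh data for every matrix–vector product.

Let $C$ be the constant in Assumptions 2–4. Put
$$d=\lceil(\log\log q)^2\rceil,\qquad K=\lceil\log^2q\rceil .$$
Divide the $q$ coordinates into *cells* of length $d$, padding the last with zeros. Divide the cells into $K$ nearly equal *groups*, with coordinate projections $\Pi_1,\ldots,\Pi_K$. A vector supported on one group takes $O(q/\log q)$ bits at polynomial precision.

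**Segment statistics.** A *segment* is the next $n_0$ observations, where $n_0$ is the smallest multiple of $d$ above $q^{1+\gamma/2}$. Let $G_i$ be the sum of $g(\theta,x_t)$ over the $i$th run of $d$ observations in the segment, and let $\Sigma_d(\theta)=d^{-1}\mathbb E\,G_1G_1^\top$. From one segment we estimate one of
$$\Pi_km(\theta),\qquad \Pi_kV(\theta),\qquad \Pi_k\Sigma_d(\theta)v .$$
For the first two we use sample means, and for the third we use $n_0^{-1}\sum_i\Pi_kG_i(G_i^\top v)$.

**Computing one group of the weights.** Given a pilot $\tilde\theta$, let
$$T=I_q-\frac{\Sigma_d(\tilde\theta)}{2C},\qquad \tilde A=\frac1{2C}\sum_{i=0}^{d-1}T^iV(\tilde\theta).$$
The matrix $\tilde A$ approximates $\Sigma^{-1}V$. For each group $k$,
$$\Pi_kT^iV(\tilde\theta)=\sum_{k_0,\ldots,k_{i-1}}\Pi_kT\,\Pi_{k_{i-1}}T\cdots\Pi_{k_1}T\,\Pi_{k_0}V(\tilde\theta).\tag{3.2}$$
We evaluate each column of each summand from right to left, using a new segment for each of its $i+1$ factors. After each step we project the current vector onto the ball of radius $C$. Adding the summands one at a time gives an estimate of $\Pi_k\tilde A$. Only a bounded number of group vectors are held at any moment.

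**Quantization at rate $r>0$.** Draw and store $\lfloor2^{rd}\rfloor$ independent uniform unit vectors in $\mathbb R^d$. This codebook is shared by all cells. Let $\alpha_d$ be the expected maximum of the first coordinates of the codewords. For the part $v$ of a vector that lies in one cell, store two items:

- the index of the codeword $u$ that maximizes $u^\top v$;
- the gain $\|v\|$, rounded down to a power of $1+1/d$, set to zero below $1/q$ and capped at $q$.

The decoded value is the stored gain times $u/\alpha_d$.

**Algorithm 1** (quantized OGMM with rates $r_1,\ldots,r_p>0$).

1. *Pilot.* For each point of a $(1/d)$-net of $\Theta$ of size $O(d^p)$, estimate $\|m(\theta)\|$ group by group. Keep the minimizer $\tilde\theta$.
2. *Normalization.* Estimate $\sum_k\{\Pi_kV(\tilde\theta)\}^\top\Pi_k\tilde A$, and call its inverse $\hat\Omega$.
3. *Weights.* For each $k$, estimate $\Pi_k\tilde A\hat\Omega$. Quantize its $j$th column at rate $r_j$, and discard the unquantized values. Let $\hat A=(b_1,\ldots,b_p)$ be the decoded matrix.
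4. *Standard errors.* On one more segment, compute $\hat\sigma_j^2=n_0^{-1}\sum_i(b_j^\top G_i)^2$ at $\tilde\theta$.
5. *Online estimation.* Put $f(\theta,x)=\hat A^\top g(\theta,x)$ and $\vartheta_0=\tilde\theta$. Divide the rest of the stream into batches of sizes $2^i$, $i=0,1,\ldots$, and accumulate the required sums as the observations arrive. After batch $i$, let $\vartheta_{i+1}$ be the projection of
$$\vartheta_i-2^{-i}\sum_{t\in\text{batch }i}f(\vartheta_i,x_t)$$
onto $\mathcal B=\{\theta\in\Theta:\|\theta-\tilde\theta\|\le d^{-1/2}\}$. At time $n$, report the solution $\hat\theta$ of
$$\sum_i\sum_{t\in\text{batch }i}\{f(\vartheta_i,x_t)+\nabla f(\vartheta_i,x_t)(\theta-\vartheta_i)\}=0.\tag{3.3}$$

Equation (3.3) requires only two running sums, of sizes $p\times p$ and $p$. If a matrix to be inverted is singular, the output is arbitrary.

## 4 Theory

### 4.1 Attainability

A *class* is specified by $p$, $\Theta$, numbers $\kappa\ge1$ and $C\ge1$, and a summable sequence $(\delta_j)$. For each $q$, it consists of all models that satisfy the following assumptions.

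**Assumption 1** (Stationarity). The observation $x_t$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, where the $\varepsilon_t$ are iid. We write $x_t^{(a)}$ for its version in which all $\varepsilon_i$ with $i\le a$ are replaced by independent copies.

**Assumption 2** (Smoothness and short-range dependence). The function $g$ is twice continuously differentiable in $\theta$. For every unit vector $u\in\mathbb R^q$ and every $j\ge1$,
$$\mathbb E\|u^\top g(\cdot,x_0)\|_\Theta^4\le C^4,\qquad \mathbb E\|u^\top\{g(\cdot,x_j)-g(\cdot,x_j^{(0)})\}\|_\Theta^4\le\delta_j^4 .$$

**Assumption 3** (Identification). We have $\theta^*\in\Theta$, $m(\theta^*)=0$, $V^\top V\succeq C^{-2}I_p$, and $\|m(\theta)\|\ge\|\theta-\theta^*\|/C$ on $\Theta$.

**Assumption 4** (Long-run covariance). We have $C^{-1}I_q\preceq\Sigma\preceq CI_q$ and $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$.

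Assumption 2 is a directional form of the coupling condition of Wu (2005). It allows $\|g\|$ to be of order $\sqrt q$. For example, it holds in linear instrumental variables regression when every unit linear combination of the instruments, the response and the regressors have uniformly bounded eighth moments and uniformly summable coupling errors in $L^8$. The GMM criterion need not be convex.

**Theorem 1** (Attainability). *Fix a class, $\gamma>0$ and $r_1,\ldots,r_p>0$. Suppose that $n\ge q^{1+\gamma}$ and $\log n=o(q)$. Then Algorithm 1 can be implemented with $(r_1+\cdots+r_p)q+o(q)$ bits, including its clock and codebooks. For every $j$, uniformly over the class,*
$$\frac{\sqrt n(\hat\theta_j-\theta_j^*)}{\hat\sigma_j}\xrightarrow{d}\mathrm N(0,1),\qquad \hat\sigma_j^2\le\frac{\Omega_{jj}}{e_\kappa(r_j)}+o_p(1).$$
*Its efficiencies satisfy $\eta_j\ge e_\kappa(r_j)$.*

### 4.2 Lower bound

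For a probability vector $w\in\mathbb R^p$, define
$$h_R(w)=\max\Big\{\sum_{j=1}^pw_je_\kappa(r_j):\ r_j\ge0,\ \sum_jr_j\le R\Big\}.$$

**Theorem 2** (Converse). *Fix $p$, $\Theta$, $\kappa\ge1$, $R>0$ and $\epsilon>0$. There is a class with these values of $p$, $\Theta$ and $\kappa$ for which the following holds. For any sample sizes $n\to\infty$, every sequence of estimators that uses at most $Rq$ bits for infinitely many $q$ satisfies*
$$\sum_{j=1}^pw_j\eta_j\le h_R(w)+\epsilon\qquad\text{for all probability vectors }w .$$
*The bound already holds over models with linear moments and finite-range dependence. When $\kappa=1$, these models can be taken iid Gaussian.*

There is no upper limit on $n$ in Theorem 2. A longer stream does not compensate for a short memory.

### 4.3 The memory–efficiency region

Fix $p$, $\Theta$, $\kappa$ and sample sizes as in Theorem 1. Call $\eta\in[0,\infty)^p$ *attainable at rate $R$* if the following holds for every $C$ and $(\delta_j)$: some sequence of estimators uses at most $Rq$ bits for all large $q$ and has efficiencies at least $\eta_1,\ldots,\eta_p$ over that class.

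**Theorem 3** (Exact region). *Suppose that $n\ge q^{1+\gamma}$ and $\log n=o(q)$. For every $R>0$, the closure of the set of vectors attainable at rate $R$ is*
$$\mathcal E_\kappa(R)=\operatorname{conv}\Big\{\eta:\ 0\le\eta_j\le e_\kappa(r_j)\text{ for all }j,\text{ for some }r_j\ge0\text{ with }\sum_jr_j\le R\Big\}.$$

Put $r_\kappa=0$ if $\kappa\le2$. Otherwise let $r_\kappa$ be the maximizer of $e_\kappa(r)/r$.

**Corollary 1.** *Under the conditions of Theorem 3, the following hold.*

*(a) The supremum of the attainable efficiencies for one given coefficient is $e_\kappa(R)$.*

*(b) The supremum of the efficiencies attainable for all coefficients simultaneously is $p^{-1}\max\sum_je_\kappa(r_j)$, where the maximum is over $r_j\ge0$ with $\sum_jr_j\le R$. It equals $e_\kappa(R/p)$ if $R\ge pr_\kappa$, and $e_\kappa(R)/p$ if $R\le r_\kappa$.*

*(c) A budget of $B_q$ bits permits efficiency at least one for all coefficients in every class if and only if $B_q/q\to\infty$.*

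**Example 1** (The price of efficiency). Table 2 evaluates part (a). For a single coefficient, 99% efficiency costs fewer than seven bits per moment even when $\kappa=100$.

**Table 2.** Bits per moment for one coefficient, $\tfrac12\log_2\{1+\kappa\eta/(1-\eta)\}$.

| | $\eta=0.5$ | $\eta=0.9$ | $\eta=0.99$ |
|---|---|---|---|
| $\kappa=1$ | 0.50 | 1.66 | 3.32 |
| $\kappa=10$ | 1.73 | 3.25 | 4.98 |
| $\kappa=100$ | 3.33 | 4.91 | 6.64 |

**Example 2** (Sharing time). Let $p=2$, $\kappa=10$ and $R=1$. Dividing the memory evenly gives each coefficient efficiency $e_{10}(1/2)=1/11$. Giving each coefficient nearly the whole memory for half of the stream yields efficiencies arbitrarily close to $e_{10}(1)/2=3/26$, which is larger.

## 5 Discussion

For point estimation and coefficient-wise confidence intervals, the weighting matrix need not be stored. What must be stored is a description of the $p$ optimal combinations of the moments, and Theorem 3 gives its exact price.

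The result has four limitations.

- It is a worst-case statement over the strengths of dependence and identification. The least favorable models have a weak signal per observation and, for $\kappa>1$, a long but fixed range of dependence. A narrower class may have a larger region.
- Algorithm 1 is designed to reach the limit. Its error terms vanish slowly, and we make no claim about its finite-sample performance.
- The estimator uses the class constant $C$, and time sharing uses $n$ and $\kappa$.
- We do not treat growing $p$, sample sizes of order $q$, or the memory needed to test over-identifying restrictions.

# Supplement

Section A proves the theorems. Section B states and proves the three lemmas that they use.

## A Proofs of theorems

### A.1 Proof of Theorem 1

All stochastic orders are uniform over the class. We first assume exact arithmetic and treat rounding in Step 5.

**Step 1: the pilot.** Since $K^d=q^{o(1)}$, lines 1–4 of the algorithm use $q^{o(1)}$ segments. They therefore end at a time $n_1=q^{1+\gamma/2+o(1)}=o(n)$. By Lemma 1(a) and (b), each segment statistic with bounded input has $L^2$ error at most $q^{-\gamma/4+o(1)}$. The sum of all these errors is of the same order.

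Assumption 2 gives $\|V(\theta)\|\le C$, so some point of the net has $\|m(\theta)\|\le C/d$. By Assumption 3, with probability tending to one,
$$\|\tilde\theta-\theta^*\|\le2C^2/d.\tag{A.1}$$

On this event, $\|V(\tilde\theta)-V\|=o(1)$. Let $u$ be a unit vector. Moving $\theta$ from $\theta^*$ to any fixed point within distance $2C^2/d$ changes $u^\top G_1$ by at most $c$ in $L^2$. At $\theta^*$, Lemma 1(c) gives $\|u^\top G_1\|_2^2/d=u^\top\Sigma u+o(1)$. Hence $\|\Sigma_d(\tilde\theta)-\Sigma\|=o(1)$.

**Step 2: the unquantized weights.** On the event (A.1) and for large $q$, we have $0\preceq T\preceq\{1-1/(4C^2)\}I_q$. Therefore
$$\tilde A=\Sigma_d(\tilde\theta)^{-1}(I_q-T^d)V(\tilde\theta)=\Sigma^{-1}V+o(1).$$

Every column of every partial product in (3.2) has norm at most $C$. The maps $\Pi_kT$ and the projection onto the ball of radius $C$ are nonexpansive. So the error in a summand is at most a constant times the sum of the errors of its segment statistics.

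By Step 1, the total error over all summands and groups is $o_p(1)$. It follows that $\hat\Omega=\Omega+o_p(1)$. The $j$th column passed to the quantizer is $a_j+o_p(1)$, and it is independent of the codebooks.

**Step 3: quantization.** Apply Lemma 2, taking for $u$ the columns of $V$ and the vector $\Sigma a_j$. This gives
$$\hat A^\top V=I_p+o_p(1),\qquad (\Sigma a_j)^\top(b_j-a_j)=o_p(1),\qquad \|b_j-a_j\|^2\le\frac{\|a_j\|^2}{4^{r_j}-1}+o_p(1).$$
Since $\lambda_{\max}(\Sigma)\|a_j\|^2\le\kappa\,a_j^\top\Sigma a_j=\kappa\Omega_{jj}$, we obtain
$$b_j^\top\Sigma b_j\le\Omega_{jj}\Big(1+\frac\kappa{4^{r_j}-1}\Big)+o_p(1)=\frac{\Omega_{jj}}{e_\kappa(r_j)}+o_p(1).\tag{A.2}$$
Lemma 1(b) and Step 1 give $\hat\sigma_j^2=b_j^\top\Sigma b_j+o_p(1)$. This quantity is bounded away from zero with probability tending to one, because $\hat A^\top V=I_p+o_p(1)$.

**Step 4: the online stage.** Let $\mathcal A$ be the event that (A.1) holds, $\|\hat A\|\le c$ and $\|\hat A^\top V-I_p\|\le1/8$. It is determined by time $n_1$, and $\mathbb P(\mathcal A)\to1$. On $\mathcal A$ and for large $q$, the convex set $\mathcal B$ contains $\theta^*$, and $\|\hat A^\top V(\theta)-I_p\|\le1/4$ on $\mathcal B$.

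Put $\rho_i=\|1_{\mathcal A}(\vartheta_i-\theta^*)\|_2$. Projection onto $\mathcal B$ is nonexpansive, so Lemma 1(a) gives
$$\rho_{i+1}\le\rho_i/4+c(2^{-i/2}+\sqrt q\,2^{-i}).$$
Thus $\rho_i\le c\min(1,\,2^{-i/2}+\sqrt q\,2^{-i})$, and
$$\sum_{i\le\log_2n}2^i\rho_i^2\le c(\log n+\sqrt q).$$

By Taylor's theorem, the left side of (3.3) at $\theta^*$ equals $\sum_{t>n_1}f(\theta^*,x_t)$ plus a remainder. By Lemma 1(d), the $L^1$ norm of the remainder on $\mathcal A$ is at most
$$c\sum_{i\le\log_2n}(2^i\rho_i^2+\sqrt q)\le c\sqrt q\log n=o(\sqrt n).$$
Applying Lemma 1(a) to each batch, and using that $\mathcal B$ shrinks, we also get
$$n^{-1}\sum_i\sum_{t\in\text{batch }i}\nabla f(\vartheta_i,x_t)=I_p+o_p(1).$$
Lemma 1(c) now yields
$$\sqrt n(\hat\theta_j-\theta_j^*)=\xi_j+o_p(1),\qquad \xi_j=-\frac{1_{\mathcal A}}{\sqrt n}\sum_{t=n_1+1}^nb_j^\top g(\theta^*,x_t^{(n_1)}).\tag{A.3}$$

Given the history to time $n_1$, the variable $\xi_j$ has mean zero and is asymptotically normal with variance $1_{\mathcal A}b_j^\top\Sigma b_j+o(1)$. This proves the normal limit. The conditional variance is bounded, so (A.2) gives $\mathbb E\xi_j^2\le\Omega_{jj}/e_\kappa(r_j)+o(1)$. The truncated loss in (3.1) is bounded and uniformly continuous. Hence $\eta_j\ge e_\kappa(r_j)$.

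**Step 5: bits and rounding.** Use fixed-point registers with $c_0\log q$ bits in lines 1–4 and $c_0\log n$ bits in line 5. For large $c_0$, Assumption 2 and Markov's inequality show that no register overflows, with probability tending to one.

Each sum has polynomially many terms of polynomial size. Rounding therefore adds at most $q^{-2}$ to a segment statistic and at most $n^{-2}$ to a sum in line 5. The bounds above absorb these errors.

Rounding a codebook changes a selected index only if two inner products with a normalized input differ by less than $q^{-3}$. Over all cells, this has probability at most $q^{-2+o(1)}$. Otherwise rounding changes $\hat A$ by $o_p(1)$.

The storage is as follows.

- Each gain takes $O(\log d+\log\log q)=o(d)$ bits, so the quantized columns take $(\sum_jr_j)q+o(q)$ bits.
- The group vectors take $O(q/\log q)$ bits.
- The codebooks and path indices take $q^{o(1)}$ bits.
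- The clock and the registers of line 5 take $O(\log n)=o(q)$ bits. ∎

### A.2 Proof of Theorem 2

After a translation, assume that $0$ is interior to $\Theta$.

**Step 1: the model.** Let $M$ be a large fixed integer, and let $U$ be a $q\times p$ matrix with orthonormal columns. A *block* consists of $M$ observations $(y_t,X_t)\in\mathbb R^q\times\mathbb R^{q\times p}$, given by
$$X_t=\frac U{\sqrt M}+E_t,\qquad y_t=\nu_t+\frac U{\sqrt M}\Big\{\theta+(\kappa^{-1/2}-1)\frac1{\sqrt M}\sum_{s=1}^MU^\top\nu_s\Big\}.\tag{A.4}$$
All entries of $E_t$ and $\nu_t$ are independent standard normal. Put
$$Z=M^{-1/2}\sum_{t=1}^MU^\top y_t\sim\mathrm N(\theta,\kappa^{-1}I_p).$$
The rest of the block is independent of $Z$, and its law does not depend on $\theta$. For known $U$, the score of a block is therefore $\kappa(Z-\theta)$, and its Fisher information is $\kappa I_p$.

To obtain a stationary process, toss a fair coin at each time. Start a new independent block whenever a head follows $M-1$ tails, and set the observation to zero outside blocks. Blocks do not overlap, and they occupy a fraction $\varrho=M2^{-M}$ of the time.

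Let $\varepsilon_t$ consist of the coin and a candidate block. Then $x_t$ depends only on the last $2M$ innovations. If $\kappa=1$, the observations in (A.4) are already iid, and we use consecutive blocks with $\varrho=1$.

Take $g(\theta,x_t)=y_t-X_t\theta$. When the true value is $\theta$,
$$V=-\frac{\varrho U}{\sqrt M},\qquad\Sigma=\varrho\{(1+\|\theta\|^2)I_q-(1-\kappa^{-1})UU^\top\},\qquad\Omega=\frac{M(\kappa^{-1}+\|\theta\|^2)}\varrho I_p .$$
Assumptions 1–4 hold with constants independent of $q$, $U$ and $\theta$. In particular, the condition number of $\Sigma$ is at most $\kappa$.

**Step 2: accumulation of information.** Choose $M$ as in Lemma 3, and draw $U$ uniformly. Condition on the coins and on $\zeta$, whose laws are free of $(\theta,U)$. The algorithm is then deterministic. Let $N$ be the number of complete blocks, so that $\mathbb EN\le n\varrho/M$.

Consider a complete block with entry state $S$ and exit state $S'$. For known $U$, let $s_j$ and $s_j'$ be the scores of $S$ and $S'$ for $\theta_j$. The score of a statistic is the conditional expectation of the full score. Hence
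$$s_j'=\mathbb E\{s_j+\kappa(Z_j-\theta_j)\mid U,S'\}.$$
Given $U$, the block is independent of $S$, so $\mathbb E\{s_j(Z_j-\theta_j)\}=0$. Conditioning on $S$ as well and using Jensen's inequality gives
$$\mathbb Es_j'^2\le\mathbb Es_j^2+\kappa^2\,\mathbb E\{\mathbb E(Z_j-\theta_j\mid U,S,S')\}^2 .$$

Updates outside blocks cannot increase the information. Each of the at most two incomplete blocks adds at most $\kappa$. Let $J_j(\theta,U)$ be the Fisher information for $\theta_j$ in $S_n$, averaged over the coins and $\zeta$. For large $q$ and small $\|\theta\|$, Lemma 3 gives
$$\sum_jw_j\,\mathbb E_UJ_j(\theta,U)\le\frac{n\varrho\kappa}M\{h_R(w)+\epsilon\}+2\kappa.\tag{A.5}$$

**Step 3: from information to risk.** We use the van Trees inequality (Gill and Levit, 1995). For a smooth scalar model and a smooth prior vanishing at its endpoints, it bounds the Bayes squared error below by the reciprocal of the mean Fisher information plus the information of the prior.

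Give the $\theta_j$ independent squared-cosine priors on $[-a/\sqrt n,a/\sqrt n]$. Each has information $\pi^2n/a^2$. Clip $\hat\theta_j$ to this interval. Clipping does not increase its error, and it makes $n(\hat\theta_j-\theta_j)^2\le4a^2$.

On the support of the prior, $\Omega_{jj}\to\Omega_0=M/(\kappa\varrho)$. For each $j$ with $\eta_j>0$, definition (3.1) therefore bounds $n$ times the Bayes risk of the clipped estimator by $\Omega_0/\eta_j+o(1)$, uniformly in $U$.

Apply the van Trees inequality given the other coordinates, the coins and $\zeta$, and then apply Jensen's inequality. For every $U$,
$$\frac{\Omega_0}{\eta_j}+o(1)\ge\Big\{\frac{\mathbb E_\theta J_j(\theta,U)}n+\frac{\pi^2}{a^2}\Big\}^{-1}.$$
Invert this inequality, average over $U$, and sum with weights $w_j$. By (A.5), along those $q$ for which the memory bound holds,
$$\sum_jw_j\eta_j\le h_R(w)+\epsilon+\Omega_0\pi^2/a^2 .$$
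Letting $a\to\infty$ completes the proof. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Let $\eta$ be attainable. Theorem 2, applied for every $\epsilon$, gives $w^\top\eta\le h_R(w)$ for all probability vectors $w$. The set $\mathcal E_\kappa(R)$ is compact, convex and downward closed in the nonnegative orthant. Its support function in direction $w$ is $h_R(w)$. Hence $\eta\in\mathcal E_\kappa(R)$.

Conversely, every point of $\mathcal E_\kappa(R)$ is dominated by a finite mixture with coordinates
$$\bar e_j=\sum_k\pi_ke_\kappa(r_{jk}),\qquad \pi_k>0,\quad\sum_k\pi_k=1,\quad\sum_jr_{jk}\le R .$$
After an arbitrarily small change, we may assume that all $r_{jk}>0$ and that $\sum_jr_{jk}<R$ for each $k$.

Split the stream into consecutive periods of lengths $\pi_kn$, rounded to integers. In period $k$, run Algorithm 1 with rates $(r_{jk})_j$, and afterwards keep only its estimate. Combine the estimates of $\theta_j^*$ with weights $\beta_{jk}=\pi_ke_\kappa(r_{jk})/\bar e_j$.

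Expansion (A.3) holds in each period. Use independent copies of the innovations for the couplings in different periods. The leading terms are then uncorrelated, since each has mean zero given everything that precedes it. The combined leading term, scaled by $\sqrt n$, has second moment at most
$$\Omega_{jj}\sum_k\frac{\beta_{jk}^2}{\pi_ke_\kappa(r_{jk})}+o(1)=\frac{\Omega_{jj}}{\bar e_j}+o(1).$$
This proves Theorem 3.

Part (a) of Corollary 1 is immediate. The first formula in (b) follows because $\mathcal E_\kappa(R)$ is convex and invariant under permutations.

The function $e_\kappa$ vanishes at zero. It is convex where $4^r<\kappa-1$ and concave elsewhere. So $e_\kappa(r)/r$ increases up to $r_\kappa$, and $e_\kappa$ equals its least concave majorant on $[r_\kappa,\infty)$. If $R\le r_\kappa$, the first fact gives $\sum_je_\kappa(r_j)\le e_\kappa(R)$. If $R\ge pr_\kappa$, the second fact and Jensen's inequality give $\sum_je_\kappa(r_j)\le pe_\kappa(R/p)$. Both bounds are achieved.

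In (c), necessity follows from Theorem 2 with $\epsilon<1-e_\kappa(R)$. For sufficiency, apply Theorem 1 with all rates equal to an integer $i$. For all large $q$, this estimator fits within $B_q$ bits, and its risk truncated at level $i$ is at most $1/e_\kappa(i)+1/i$. Let $i=i_q$ increase slowly enough. ∎

## B Lemmas and their proofs

### B.1 Lemmas for attainability

Let $\mathcal F_a$ be generated by the innovations up to time $a$ and by the codebooks.

**Lemma 1** (Sums with past-dependent arguments). *Let $\vartheta\in\Theta$, $v\in\mathbb R^q$ with $\|v\|\le1$, and $\chi\in[0,1]$ be $\mathcal F_a$-measurable. Sums over $t$ range over $a<t\le a+N$.*

*(a) We have*
$$\Big\|\sum_tv^\top\{g(\vartheta,x_t)-m(\vartheta)\}\Big\|_2\le c(\sqrt N+\sqrt q),\qquad\Big\|\sum_t\{g(\vartheta,x_t)-m(\vartheta)\}\Big\|_2\le c\sqrt{qN}.$$
*The same bounds hold for $\nabla g$ and $V(\vartheta)$.*

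*(b) If $N\ge q$ is a multiple of $d$ and the $G_i$ are evaluated at $\vartheta$, then*
$$\Big\|N^{-1}\sum_iG_iG_i^\top v-\Sigma_d(\vartheta)v\Big\|_2\le cd^2\sqrt{q/N}.$$

*(c) Replacing $x_t$ by $x_t^{(a)}$ changes $\sum_tv^\top g(\theta^*,x_t)$ by at most $c\sqrt q$ in $L^2$. Given $\mathcal F_a$, the new sum divided by $\sqrt N$ has mean zero and variance $v^\top\Sigma v+o(1)$. Its bounded-Lipschitz distance from $\mathrm N(0,v^\top\Sigma v)$ tends to zero. Both limits are uniform as $N\to\infty$.*

*(d) We have $\mathbb E\{\chi\sum_t\|v^\top g(\cdot,x_t)\|_\Theta\}\le c(N\,\mathbb E\chi+\sqrt q)$.*

*Proof.* Let $g_l$ be the $l$th coordinate of $g$, and put
$$\Delta_j^2=\sum_{l=1}^q\|g_l(\cdot,x_{a+j})-g_l(\cdot,x_{a+j}^{(a)})\|_\Theta^2 .$$
Minkowski's inequality gives $\|\Delta_j\|_4\le\sqrt q\,\delta_j$. By the Cauchy–Schwarz inequality, $\Delta_j$ bounds the coupling error in every unit direction, including random ones. The coupled process is a stationary copy that is independent of $\mathcal F_a$. For that process we may treat $(\vartheta,v,\chi)$ as constants. This proves (d) and the first claim in (c).

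Now let $\xi_t$ be a centered stationary scalar function of the innovations. For $j\ge1$,
$$\|\mathbb E(\xi_j\mid\mathcal F_0)\|_r\le\|\xi_j-\xi_j^{(0)}\|_r .$$
Decompose $\xi_t$ into its martingale projections and apply Burkholder's inequality. For $r\in\{2,4\}$, this gives
$$\Big\|\sum_t\xi_t\Big\|_r\le c\sqrt N\Big(\|\xi_0\|_r+\sum_{j\ge1}\|\xi_j-\xi_j^{(0)}\|_r\Big).\tag{B.1}$$
Applying (B.1) in direction $v$, and then coordinate by coordinate, proves (a).

For (b), group the innovations into runs of length $d$. Each coordinate of $G_iG_i^\top v$ is a product of two directional sums. By Hölder's inequality, its $L^2$ norm is at most $cd^2$, and its $L^2$ coupling errors sum to at most $cd$. Thus (B.1) gives the stated bound for the coupled process.

Moreover, $\|G_i\|_4\le Cd\sqrt q$, with or without coupling. So the coupling changes the statistic by at most $cdq/N$ in $L^2$, which is at most $cd\sqrt{q/N}$.

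For (c), the lag-$j$ autocovariance of $v^\top g(\theta^*,x_t)$ is at most $C\delta_j$ in absolute value. This gives the variance. Split the sum into $O(N^{1/3})$ runs of length at most $N^{2/3}$. Couple each run at its start, using a separate copy of the past. The runs become independent, at a total $L^2$ cost of $O(N^{1/3})$. Lyapunov's theorem applies uniformly, by (B.1) with $r=4$. ∎

**Lemma 2** (Quantization). *Let $a,u\in\mathbb R^q$ be bounded in probability and independent of the codebook. Let $b$ be the decoded version of $a$ at a fixed rate $r>0$. Then*
$$u^\top(b-a)=o_p(1),\qquad\|b-a\|^2\le\frac{\|a\|^2}{4^r-1}+o_p(1).$$

*Proof.* Condition on $(a,u)$, and assume that their norms are bounded. Rounding the gains changes $a$ by at most $\|a\|/d+q^{-1/2}$. We may therefore assume that the gains are exact. We may also keep the padded coordinates, since deleting them only reduces $\|b-a\|$.

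For fixed $s\in(0,1)$, the first coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $s$ with probability $(1-s^2)^{d/2}e^{o(d)}$. So the largest inner product of a codeword with a given unit vector converges in probability to $(1-4^{-r})^{1/2}$. Its mean $\alpha_d$ has the same limit, and its variance tends to zero.

Let $a_{(l)}$, $b_{(l)}$ and $u_{(l)}$ be the parts of the vectors in cell $l$. The law of $b_{(l)}$ is invariant under rotations that fix $a_{(l)}$. Hence $\mathbb Eb_{(l)}=a_{(l)}$. Its variance along $a_{(l)}$ is $o(1)\|a_{(l)}\|^2$, and its variance in any orthogonal direction is at most $\|a_{(l)}\|^2/\{\alpha_d^2(d-1)\}$.

The inequalities of Minkowski and Cauchy–Schwarz now give
$$\|u^\top(b-a)\|_2\le o(1)\sum_l\|u_{(l)}\|\,\|a_{(l)}\|\le o(1)\|u\|\,\|a\|.$$
No independence between cells is needed.

Finally, $\|b\|=\|a\|/\alpha_d$. Therefore
$$\|b-a\|^2=(\alpha_d^{-2}-1)\|a\|^2-2a^\top(b-a).$$
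The last term is $o_p(1)$, and $\alpha_d^{-2}-1\to1/(4^r-1)$. ∎

### B.2 Lemma for the lower bound

**Lemma 3** (Information retained from one block). *Fix $p$, $\kappa$, $R$ and $\epsilon>0$. There is an $M$ such that the following holds for all large $q$ and all small $\|\theta\|$.*

*Let $U$ be uniform among $q\times p$ matrices with orthonormal columns. Let $S$ take at most $2^{Rq}$ values and have any joint law with $U$. Given $U$, draw the block (A.4) independently of $S$. Starting from $S$, process it with any deterministic update rules having at most $2^{Rq}$ states, and let $S'$ be the final state. Then, for every probability vector $w$,*
$$\kappa\sum_jw_j\,\mathbb E\{\mathbb E(Z_j-\theta_j\mid U,S,S')\}^2\le h_R(w)+\epsilon .$$

*Proof.* Take $M=k^{k+1}$ and $q\ge k^2$, where $k$ will be large. In this proof, constants do not depend on $k$. Limits as $k\to\infty$ are uniform in $q$, in the update rules and in the law of $(U,S)$.

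Keep the law of $(U,S)$ fixed. Let $P_\theta$ be the joint law in the statement. Let $Q$ be the law under which the block instead has independent standard normal entries and is independent of $(U,S)$. Then
$$\frac{dP_0}{dQ}=\Lambda\,\tau(Z),$$
where
$$\Lambda=\exp\Big\{M^{-1/2}\sum_t\operatorname{tr}(U^\top X_t)-\frac p2\Big\},\qquad\tau(z)=\kappa^{p/2}e^{-(\kappa-1)\|z\|^2/2}.$$
We have $\mathbb E_Q(dP_0/dQ)^2\le(e\kappa)^p$. So events with vanishing $Q$-probability have vanishing $P_0$-probability. Steps 1–3 work under $Q$.

**Step 1: a time scale at which little is remembered.** Fix $S=s$, and write $S_0=s,S_1,\ldots,S_M=S'$ for the states. Let $\mathbf X=(X_1,\ldots,X_M)$. For $k^k<t\le M$ and $\ell\le k^k$, consider the conditional entropy
$$\phi_t(\ell)=H(S_t\mid S_{t-\ell},\mathbf X)\in[0,Rq\log2].$$
Let $\ell<L\le k^k$. Given $\mathbf X$, the state $S_{t-\ell}$ is a function of $S_{t-L}$ and the intervening $y$'s, and the later $y$'s are independent of these. Therefore
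$$\phi_t(L)-\phi_t(\ell)=I(y_{t-L+1},\ldots,y_{t-\ell};\,S_t\mid S_{t-L},\mathbf X).\tag{B.2}$$

Sum (B.2) over the pairs $(\ell,L)=(k^{i-1},k^i)$ for $i=1,\ldots,k$. The sum telescopes and is at most $Rq\log2$. So for one of these pairs, the average of (B.2) over $t$ is at most $Rq\log2/k$. The same bound then holds for the average over one residue class of $t$ modulo $L$.

The intervals $(t-L,t]$ for $t$ in this class form $W=(M-k^k)/L\ge k-1$ consecutive *windows*. They cover a fraction $1-1/k$ of the block, and $L/M\le1/k$. Their choice depends on $s$ but not on $U$.

Let $\mathcal G$ be generated by $S$, $\mathbf X$, the states at the ends of the windows, and all $y_t$ outside the windows. Then $S'$ is $\mathcal G$-measurable. Let $\mathcal G_i$ be generated by $S$, $\mathbf X$, the $y_t$ before the first window, and the end states of the first $i$ windows.

Once $\mathbf X$ and the boundary states are fixed, each window's transition constrains only the $y_t$ in that window. Hence the windows are independent given $(U,\mathcal G)$. The conditional law of window $i$ depends only on $s$, $\mathbf X$ and its two boundary states.

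**Step 2: the remaining covariance.** Let $Y_i\sim\mathrm N(0,I_q)$ be the sum of the $y_t$ in window $i$, divided by $\sqrt L$. Put $\mu_i=\mathbb E_Q(Y_i\mid\mathcal G_i)$. Write
$$Y_i=(1-1/k)^{1/2}Y_i'+k^{-1/2}Y_i'',$$
where $Y_i''$ is the normalized sum over the last $L/k$ times and $Y_i'$ is that over the others.

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\mathrm N(0,I_q)$. Thus $\mathbb E_Q\|\mathbb E_Q(Y_i'\mid\mathcal G_i)\|^2$ is at most twice the information in (B.2). For $Y_i''$, the corresponding quantity is at most $q$. Define
$$\Gamma=\frac1W\sum_{i=1}^W\mathbb E_Q(\mu_i\mu_i^\top\mid\mathcal G_{i-1}).$$
Since $Y_i$ is independent of $\mathcal G_{i-1}$, Step 1 gives
$$0\preceq\Gamma\preceq I_q,\qquad\mathbb E_Q\operatorname{tr}\Gamma\le cq/k.\tag{B.3}$$

By conditional independence,
$$D:=\operatorname{Cov}_Q(Z\mid U,\mathcal G)=\frac LM\sum_iU^\top\operatorname{Cov}_Q(Y_i\mid\mathcal G_i)\,U .$$
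Given $(U,\mathcal G_{i-1})$, the $i$th summand has mean $U^\top\{I_q-\mathbb E_Q(\mu_i\mu_i^\top\mid\mathcal G_{i-1})\}U$. Its second moment is at most $\mathbb E_Q\|U^\top Y_i\|^4\le c$. The centered summands are martingale differences. Putting
$$\Xi=I_q-(1-1/k)\Gamma,\qquad D_0=U^\top\Xi U,$$
we conclude that
$$0\prec D_0\preceq I_p,\qquad\mathbb E_Q\|D-D_0\|\le ck^{-1/2}.\tag{B.4}$$

**Step 3: counting states.** For a fixed positive definite $\Xi$ and uniform $U$,
$$\int\det(\Xi)^{p/2}\det(U^\top\Xi U)^{-q/2}\,dU=1.\tag{B.5}$$
The integrand is the matrix angular central Gaussian density (Chikuse, 1990). The identity follows by integrating $\exp\{-\operatorname{tr}(G^\top\Xi G)/2\}$ over $q\times p$ matrices $G$ in polar coordinates.

Our matrix $\Xi$ is a function of $S$ and the block only. Sum over the values $s$ of $S$, bound $Q(S=s\mid U)$ by one, and apply (B.5) for each $s$ and each block. This gives
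$$\mathbb E_Q\{\det(\Xi)^{p/2}\det(D_0)^{-q/2}\}\le2^{Rq}.$$
By Markov's inequality, with $Q$-probability at least $1-e^{-q/k}$,
$$\det D_0\ge4^{-R}e^{-2/k}\det(\Xi)^{p/q}.$$
Concavity of the logarithm gives $0\ge\log\det\Xi\ge-(\log k)\operatorname{tr}\Gamma$. By (B.3), $\det(\Xi)^{p/q}\to1$ in probability. Hence, for every $R'>R$,
$$Q(\det D_0\ge4^{-R'})\to1.\tag{B.6}$$

**Step 4: return to the true law.** Put $\psi=\mathbb E_\theta(Z\mid U,S,S')$, which is $(U,\mathcal G)$-measurable. The quantity to be bounded equals
$$1-\kappa\sum_jw_j\,\mathbb E_\theta(Z_j-\psi_j)^2.\tag{B.7}$$

For a large fixed $b$, let $\chi(x)=b(1-e^{-x^2/b})$. Then $x^2-x^4/(2b)\le\chi(x)\le x^2$. The function $\chi$ is even and increasing in $|x|$, and it is bounded together with its derivatives. By Anderson's inequality, a normal variable $N$ with any mean and with variance $v$ satisfies
$$\mathbb E\chi(N)\ge\min(v,1)-3/(2b).\tag{B.8}$$

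Let $\mathcal L(z)=\sum_jw_j\chi(z_j-\psi_j)$. Since $0\le\mathcal L\le b$ and the total variation distance between $P_\theta$ and $P_0$ is at most $c\|\theta\|$,
$$\sum_jw_j\mathbb E_\theta(Z_j-\psi_j)^2\ge\mathbb E_Q\{\Lambda\,\tau(Z)\mathcal L(Z)\}-cb\|\theta\|.$$

The functions $\tau$ and $\tau\mathcal L$ have third derivatives bounded by a constant $c_b$, whatever $\psi$ is. Under $Q$ and given $(U,\mathcal G)$, the vector $Z$ is a constant plus a sum of independent terms $(L/M)^{1/2}U^\top Y_i$. Lindeberg's replacement argument allows us to replace its conditional law by the normal law with the same mean and with covariance $D$. For either function, the error is at most
$$c_b\,(L/M)^{3/2}\sum_i\mathbb E_Q(\|U^\top Y_i\|^3\mid U,\mathcal G).$$
The factor $\Lambda$ is $(U,\mathcal G)$-measurable, has mean one, and is independent of the $y_t$ given $(U,S)$. After multiplication by $\Lambda$, the expected error is therefore at most $c_bk^{-1/2}$.

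Multiplying a normal law with covariance $D$ by $\tau$ and renormalizing gives a normal law with covariance
$$\mathcal H(D)=D\{I_p+(\kappa-1)D\}^{-1}.$$
Apply (B.8) under this law. Then use the replacement argument for $\tau$ to restore the normalizing factor $\mathbb E_Q\{\tau(Z)\mid U,\mathcal G\}$. The result is
$$\sum_jw_j\mathbb E_\theta(Z_j-\psi_j)^2\ge\mathbb E_0\sum_jw_j\min\{\mathcal H(D)_{jj},1\}-\frac3{2b}-c_bk^{-1/2}-cb\|\theta\|.$$

We have $\|\mathcal H(D)-\mathcal H(D_0)\|\le\|D-D_0\|$ and $\mathcal H(D_0)\preceq\kappa^{-1}I_p$. By (B.4) and the change of measure, we may replace $\min\{\mathcal H(D)_{jj},1\}$ by $\mathcal H(D_0)_{jj}$ at a cost of $o(1)$. Thus (B.7) is at most
$$\mathbb E_0\sum_jw_j\{I_p-\kappa\mathcal H(D_0)\}_{jj}+\frac{3\kappa}{2b}+cb\|\theta\|+o(1).\tag{B.9}$$

Write the eigenvalues of $D_0$ as $4^{-r_1},\ldots,4^{-r_p}$, with $r_j\ge0$. The eigenvalues of $I_p-\kappa\mathcal H(D_0)$ are then
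$$\frac{1-4^{-r_j}}{1+(\kappa-1)4^{-r_j}}=e_\kappa(r_j).$$
By (B.6), $\sum_jr_j\le R'$ with $P_0$-probability tending to one. The diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalues. So the expectation in (B.9) is at most $h_{R'}(w)+o(1)$.

Finally, $h_R(w)$ is continuous in $R$, uniformly in $w$. Choose $R'$ close to $R$, then $b$ large, then $k$ large, and then $\|\theta\|$ small. ∎
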